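\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.3truecm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\renewcommand{\O}{\Omega}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}[teor]{Proposition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[teor]{Remark}

\title[Optimality of the Euclidean norm]{On the optimality of the Euclidean norm for products of anisotropic fundamental frequency and torsional rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a bounded domain $\O\subset\R^d$ we optimize $F_{q,\O}(H)=\lambda_H(\O)\,T_H^q(\O)$ over normalized seminorms $H$, where $\lambda_H$ and $T_H$ are the anisotropic first eigenvalue and torsional rigidity. Buttazzo and Fernandes Horta showed that the minimum for large $q$ and the maximum for small $q$ are attained at norms, and asked whether these norms are Euclidean. We prove that the Euclidean norm is the only optimizer in both regimes on every uniformly convex domain, with no smoothness assumption, and on every convex polygon. On the other hand, in every dimension $d\ge2$, for a generic convex domain and for a dense set of smooth ones, the Euclidean norm is not even a local optimizer for any $q>0$. We classify the smooth convex planar domains for which the answer is positive. For arbitrary bounded domains we estimate the threshold exponents from both sides and give a rate of convergence of the optimal norms to the Euclidean one.
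\end{abstract}

\maketitle

\textbf{Keywords:} Spectral optimization, anisotropic eigenvalues, anisotropic torsional rigidity, convex domains, curvature of level sets.

\textbf{2020 Mathematics Subject Classification:} 49J20, 49R05, 35P15, 35B50, 52A20.

\section{Introduction}

Let $\O\subset\R^d$, $d\ge2$, be a bounded domain. Every seminorm $H$ on $\R^d$ defines an energy $\frac12\int_\O H^2(\nabla\phi)\,dx$ on $H^1_0(\O)$, whose {\it first eigenvalue} and {\it torsional rigidity} are
\[
\lambda_H(\O)=\inf_{\phi\in H^1_0(\O)\setminus\{0\}}\frac{\int_\O H^2(\nabla\phi)\,dx}{\int_\O\phi^2\,dx},\qquad
T_H(\O)=\sup_{\phi\in H^1_0(\O)\setminus\{0\}}\frac{\left(\int_\O\phi\,dx\right)^2}{\int_\O H^2(\nabla\phi)\,dx}.
\]
We write $\|\cdot\|$ for the supremum norm on the unit sphere, $\s(\HH)$ for the set of seminorms with $\|H\|=1$, and $\E$ for the Euclidean norm. Given $q>0$, we are interested in
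\[
F_{q,\O}(H)=\lambda_H(\O)\,T_H^q(\O),\qquad m_q(\O)=\inf_{\s(\HH)}F_{q,\O},\qquad M_q(\O)=\sup_{\s(\HH)}F_{q,\O}.
\]
Since $\E$ is the largest element of $\s(\HH)$, it maximizes the first factor and minimizes the second. It is thus the natural candidate for $m_q(\O)$ when $q$ is large, and for $M_q(\O)$ when $q$ is small.

The optimization of $\lambda_H$ with respect to $H$ was studied in \cite{HM1,HM2,HHM}; for the optimization of $\lambda T^q$ with respect to the domain we refer to \cite{BBP}. The problems above were introduced by Buttazzo and Fernandes Horta \cite{BH}. They proved that $m_q(\O)$ for large $q$ and $M_q(\O)$ for small $q$ are attained at norms \cite[Theorems 4.2 and 4.3]{BH}, and asked in both cases whether the optimal norm is $\E$ \cite[Section 6]{BH}. To our knowledge, the only result in this direction is \cite[Theorem 4.10]{BH}, by which $\E$ is a maximizer for $q\le1$ when $\O$ is a ball and $H$ is restricted to the class $\s(\mathcal Q)$ of those $H\in\s(\HH)$ whose square is a quadratic form.

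We answer both questions. The answer depends on the curvature of $\partial\O$.
\begin{itemize}
\item On every bounded domain, the optimal norms are at distance $O(q^{-2/(d-1)})$ from $\E$ as $q\to\infty$, and $O(q^{2/(d-1)})$ as $q\to0$ (Theorem \ref{t_rate}).
\item If $\O$ is convex with inradius $r$ and curvatures at least $1/R$, in a sense that allows corners, then $\E$ is the only minimizer in $\s(\HH)$ for $q\ge C_d(R/r)^{3d}$, and the only maximizer for $q\le C_d^{-1}(r/R)^{3d}$ (Theorem \ref{t_main}).
\item In the plane, both answers are positive for convex polygons. For smooth convex domains each of them is decided by a necessary and sufficient condition at the points of zero curvature (Theorem \ref{t_plane}).
\item In every dimension both answers are negative for a generic convex domain, and also for a dense set of smooth convex domains (Theorem \ref{t_generic}).
\end{itemize}
The proofs rest on two measures on the sphere, which record the directions of the gradients of the Euclidean eigenfunction and torsion function. Theorem \ref{t_crit} relates the optimality of $\E$, on any bounded domain, to the domination of one of these measures by the other. The last section collects some questions that we leave open.

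\section{Preliminary results}

We denote by $c_d,C_d$ positive constants depending only on $d$. We write $\lambda,T$ for $\lambda_\E(\O),T_\E(\O)$, and $\lambda_2$ for the second Dirichlet eigenvalue. The positive first eigenfunction $u$, normalized in $L^2$ unless otherwise stated, and the torsion function $w$ solve $-\Delta u=\lambda u$ and $-\Delta w=1$ in $H^1_0(\O)$. We let $D$ be the diameter of $\O$ and set
\[
\Theta=|\O|D^2/T.
\]
The surface measure on $\s^{d-1}$ is $\sigma$, and $U(\theta,\rho)=\{\omega\in\s^{d-1}:|\omega-\theta|<\rho\}$.

\begin{defi}
For $\phi\in H^1_0(\O)\setminus\{0\}$, let $\mu_\phi$ be the even probability measure on $\s^{d-1}$ such that
\[
\int_{\s^{d-1}}h\,d\mu_\phi=\frac{\int_\O h(\nabla\phi)\,dx}{\int_\O|\nabla\phi|^2\,dx}
\]
for every even, $2$-homogeneous, locally bounded Borel function $h$ on $\R^d$.
\end{defi}

Convergence of $\phi$ in $H^1(\R^d)$ implies weak convergence of $\mu_\phi$. Hence $\mu_u$ and $\mu_w$ are weakly continuous along increasing exhaustions of $\O$ by domains, and under Hausdorff convergence of convex domains; see \cite[Chapter 3]{HP} for the convergence of $u$ and $w$.

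To each $H\in\s(\HH)$ we associate
\[
g(\xi)=\sqrt{|\xi|^2-H^2(\xi)},\qquad\delta=\|g\|,\qquad a(H)=\log\frac{\lambda}{\lambda_H(\O)},\qquad b(H)=\log\frac{T_H(\O)}{T}.
\]
Then $\|H-\E\|\le\delta^2$ and
\begin{equation}\label{e_ab}
\log F_{q,\O}(H)-\log F_{q,\O}(\E)=q\,b(H)-a(H).
\end{equation}

\begin{lema}\label{l_basic}
We have $\Theta\ge\pi^2$. For every $H\in\s(\HH)$ the function $g$ is $1$-Lipschitz, and
\begin{gather}
a(H)\ge\int g^2\,d\mu_u,\qquad b(H)\ge\int g^2\,d\mu_w,\label{e_low}\\
\max\{a(H),b(H)\}\le\min\{1,2\delta^2\}\log\Theta.\label{e_up}
\end{gather}
\end{lema}

\begin{proof}
Write $H(\xi)=\max_{z\in K}|z\cdot\xi|$, where $K$ is a compact subset of the closed unit ball containing a unit vector $e$. Then $g$ is the minimum of the $1$-Lipschitz seminorms $(|\xi|^2-(z\cdot\xi)^2)^{1/2}$, $z\in K$, so it is $1$-Lipschitz. Testing with $u$ and $w$ gives $\lambda_H/\lambda\le1-\int g^2d\mu_u$ and $T/T_H\le1-\int g^2d\mu_w$, whence \eqref{e_low}.

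From $H(\xi)\ge|e\cdot\xi|$ we get $\lambda_H\ge\pi^2/D^2$. By the Cauchy--Schwarz inequality, $\lambda_HT_H\le|\O|$ and $\lambda T\le|\O|$. Thus $\lambda/\lambda_H$ and $T_H/T$ lie in $[1,\Theta/\pi^2]$. Finally $H^2\ge(1-\delta^2)\E^2$, so that $a,b\le-\log(1-\delta^2)\le2\delta^2$ if $\delta^2\le1/2$.
\end{proof}

The next lemma uses the contact set argument of Alexandrov, Bakelman and Pucci.

\begin{lema}\label{l_abp}
On every bounded domain, $\mu_u\ge\Theta^{-d-1}\sigma$ and $\mu_w\ge\Theta^{-d-1}\sigma$.
\end{lema}

\begin{proof}
By exhaustion we may assume that $\O$ is smooth. Let $\phi\in\{u,w\}$, $M=\max\phi$ and $N=\max(-\Delta\phi)$. If $|\xi|<M/D$, the function $\phi(x)-\xi\cdot x$ has an interior maximum. Hence the image under $\nabla\phi$ of the set $\{D^2\phi\le0\}$ contains the ball of radius $M/D$ centred at $0$. On this set $|\det D^2\phi|\le(N/d)^d$. For a symmetric Borel set $A\subset\s^{d-1}$, the area formula gives
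\[
\mu_\phi(A)\int_\O|\nabla\phi|^2\,dx\ge\Big(\frac dN\Big)^d\Big(\frac MD\Big)^{d+2}\frac{\sigma(A)}{d+2}.
\]
Since $\int_\O|\nabla\phi|^2\le NMD^d$ and $d^d\ge d+2$, we find $\mu_\phi\ge(M/(ND^2))^{d+1}\sigma$. The ratio $M/N$ equals $1/\lambda$ or $\max w$, and both are at least $T/|\O|$.
\end{proof}

We now recall three known facts about a bounded convex domain $\O$, whose inradius we denote by $r$. First, by the concavity theorems of \cite{BL,ML,Ke} and the constant rank theorem \cite{CF,KL},
\begin{equation}\label{e_conc}
D^2\log u<0\quad\text{and}\quad D^2\sqrt w<0\qquad\text{in }\O.
\end{equation}
Second, by \cite[Corollary 1.4 and Theorem 1.5]{AC},
\begin{equation}\label{e_ac}
\lambda_2-\lambda\ge3\pi^2/D^2,\qquad\partial_{ee}\log u\le-\pi^2/D^2\quad\text{for every }e\in\s^{d-1}.
\end{equation}
Third, $|\nabla u|\le\sqrt\lambda\max u$ and $|\nabla w|^2\le2\max w$; see \cite{Sp}. Together with comparison with an inscribed ball, these gradient bounds give
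\begin{equation}\label{e_grad}
r^{-2}\le\lambda\le C_dr^{-2},\qquad|\nabla\phi|\le C_d\,r^{-1}\max\phi\quad\text{for }\phi\in\{u,w\}.
\end{equation}

Let $\phi\in\{u,w\}$, $n=\nabla\phi/|\nabla\phi|$, and let $e$ be a unit vector. At a point where $\partial_e\phi=0$ we have
\begin{equation}\label{e_second}
\begin{cases}
\partial_{ee}\phi<0&\text{in }\O,\\
\partial_{ee}\phi=-|\nabla\phi|\,\mathrm{II}(e,e),\quad D^2\phi(e,n)=\partial_e|\nabla\phi|&\text{on the smooth part of }\partial\O,
\end{cases}
\end{equation}
where $\mathrm{II}\ge0$ is the second fundamental form. The first line follows from \eqref{e_conc}. In the second, $\nabla\phi\ne0$ by Hopf's lemma, so $e$ is tangent to $\partial\O$.

\section{On optimal norms in arbitrary domains}

We begin with a quantitative form of \cite[Theorems 4.2 and 4.3]{BH}.

\begin{teor}\label{t_rate}
There is $C_d$ such that, for every bounded domain $\O$ and $q_0=C_d\Theta^{d+2}$, the following hold.
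\begin{itemize}
\item[(i)] If $q\ge q_0$, then $m_q(\O)$ is attained, and every minimizer is a norm with $\|H-\E\|\le\frac12(q_0/q)^{2/(d-1)}$.
\item[(ii)] If $q\le1/q_0$, then $M_q(\O)$ is attained, and every maximizer is a norm with $\|H-\E\|\le\frac12(q_0q)^{2/(d-1)}$.
\end{itemize}
In the class $\s(\mathcal Q)$, the only minimizer in case (i) and the only maximizer in case (ii) is $\E$.
\end{teor}

\begin{proof}
Let $H\ne\E$. Since $g\ge\delta/2$ on a cap of radius $\delta/2$, Lemmas \ref{l_basic} and \ref{l_abp} give
\begin{equation}\label{e_pos}
c_d\Theta^{-d-1}\delta^{d+1}\le a(H),\,b(H)\le2\Theta\delta^2.
\end{equation}
If $F_{q,\O}(H)\le F_{q,\O}(\E)$, then $qb\le a$ by \eqref{e_ab}, and so $\delta^{d-1}\le2c_d^{-1}\Theta^{d+2}/q$. This is the bound in (i). It allows us to minimize over the compact set $\{H\in\s(\HH):\|H-\E\|\le1/2\}$. Any two elements of this set satisfy $H'\le(1+2\|H-H'\|)H$, so $F_{q,\O}$ is continuous there and has a minimum. The proof of (ii) is the same, starting from $a\le qb$.

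If $H\in\s(\mathcal Q)$, then $g^2(\xi)\ge\delta^2(e\cdot\xi)^2$ for some unit vector $e$. Thus \eqref{e_pos} holds with $\delta^2$ in place of $\delta^{d+1}$, and the last assertion follows from \eqref{e_ab}.
\end{proof}

By \eqref{e_pos}, both $a(H)$ and $b(H)$ are positive when $H\ne\E$.

\begin{defi}
The threshold exponents of $\O$ are
\[
q^*(\O)=\sup_{H\in\s(\HH)\setminus\{\E\}}\frac{a(H)}{b(H)},\qquad q_*(\O)=\inf_{H\in\s(\HH)\setminus\{\E\}}\frac{a(H)}{b(H)}.
\]
\end{defi}

By \eqref{e_ab}, $\E$ is a minimizer if and only if $q\ge q^*$, and a maximizer if and only if $q\le q_*$. It is the only one when the inequality is strict. The questions of \cite{BH} therefore ask whether $q^*<\infty$ and $q_*>0$.

\begin{propo}\label{p_nec}
If $\E$ is a local minimizer of $F_{q,\O}$ in $\s(\HH)$, then $\mu_u\le q\mu_w$. If it is a local maximizer, then $q\mu_w\le\mu_u$.
\end{propo}

\begin{proof}
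Let $h\ge0$ be a smooth even function on $\s^{d-1}$ that vanishes somewhere, and extend it $2$-homogeneously. The extension is $C^{1,1}$, so $H_t=(\E^2-th)^{1/2}$ is a norm in $\s(\HH)$ for small $t>0$. If $u_t\ge0$ is a normalized minimizer for $\lambda_{H_t}$, then
\[
\lambda-t\int_\O h(\nabla u_t)\,dx\le\lambda_{H_t}\le\lambda-t\int_\O h(\nabla u)\,dx.
\]
Moreover $(1-t\|h\|)\int|\nabla u_t|^2\le\lambda$, so $u_t\to u$ in $H^1_0(\O)$ because $\lambda$ is simple. Hence $a(H_t)=t\int h\,d\mu_u+o(t)$. The same argument, applied to $1/T_{H_t}=\min\{\int H_t^2(\nabla\phi):\int\phi=1\}$, gives $b(H_t)=t\int h\,d\mu_w+o(t)$.

Local minimality thus implies $\int h\,d\mu_u\le q\int h\,d\mu_w$, and local maximality implies the opposite inequality. The requirement that $h$ vanish somewhere is removed by writing $h=h\theta_1^2+h(1-\theta_1^2)$ on the sphere.
\end{proof}

A converse cannot be read from the first variation, since a norm close to $\E$ may be far from smooth or strictly convex. We obtain one by enlarging the caps. For $\Lambda\ge1$, let $K_\Lambda(\mu,\nu)$ be the least constant $K$, or $\infty$ if there is none, such that
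\[
\mu\big(U(\theta,\Lambda\rho)\big)\le K\,\nu\big(U(\theta,\rho)\big)\qquad\text{for all }\theta\in\s^{d-1},\ \rho>0.
\]

\begin{teor}\label{t_crit}
Let $\O$ be a bounded domain, $\eps=\big(\frac{\lambda_2-\lambda}{2\lambda_2}\big)^{1/2}$ and $\Lambda=20/\eps$. Then
\[
\begin{split}
K_1(\mu_u,\mu_w)&\le q^*(\O)\le16\,\eps^{-2}(\log\Theta)\,K_\Lambda(\mu_u,\mu_w),\\
K_1(\mu_w,\mu_u)&\le1/q_*(\O)\le16\,\eps^{-2}(\log\Theta)\,K_\Lambda(\mu_w,\mu_u).
\end{split}
\]
\end{teor}

\begin{proof}
The lower bounds follow from Proposition \ref{p_nec}. For the upper bounds, fix $H\in\s(\HH)$. Let $(\mu,\nu,c)$ be $(\mu_u,\mu_w,a(H))$ or $(\mu_w,\mu_u,b(H))$, and assume $K=K_\Lambda(\mu,\nu)<\infty$. By \eqref{e_low} it is enough to prove
\begin{equation}\label{e_goal}
c\le16\,\eps^{-2}(\log\Theta)\,K\int g^2\,d\nu.
\end{equation}
If $\delta>\eps/2$, then $g>\eps/4$ on a cap of radius $\eps/4$. Its dilation by $\Lambda$ is the whole sphere, so its $\nu$-measure is at least $1/K$, and \eqref{e_goal} follows from \eqref{e_up}.

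Assume now $\delta\le\eps/2$ and define
\[
G(\xi)=\sup_{\eta\in\R^d}\big(g(\eta)-\eps|\xi-\eta|\big),\qquad\gamma=\int G^2\,d\mu.
\]
The function $G$ is even and $1$-homogeneous, and $0\le G\le\delta\E$. In particular $\gamma\le1/8$. From $g(\xi+\zeta)\le G(\xi)+\eps|\zeta|$ we get
\begin{equation}\label{e_split}
H^2(\xi+\zeta)\ge|\xi+\zeta|^2-2G^2(\xi)-2\eps^2|\zeta|^2.
\end{equation}
If $\mu=\mu_u$, write any $\phi\in H^1_0(\O)$ as $\alpha u+z$ with $\int uz=0$. Since $(1-2\eps^2)\lambda_2=\lambda$, \eqref{e_split} gives
\[
\int_\O H^2(\nabla\phi)\,dx\ge(1-2\gamma)\lambda\alpha^2+(1-2\eps^2)\int_\O|\nabla z|^2\,dx\ge(1-2\gamma)\lambda\int_\O\phi^2\,dx.
\]
If $\mu=\mu_w$, write $\phi=\alpha w+z$ with $\int z=\int\nabla w\cdot\nabla z=0$. Then \eqref{e_split} gives
\[
\int_\O H^2(\nabla\phi)\,dx\ge(1-2\gamma)\alpha^2T=\frac{1-2\gamma}{T}\Big(\int_\O\phi\,dx\Big)^2.
\]
In both cases $c\le-\log(1-2\gamma)\le3\gamma$.

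It remains to estimate $\gamma$. Let $|\xi|=1$ and $G(\xi)>t>0$. There is $\eta$ with $\eps|\eta|/2\ge g(\eta)>t+\eps|\xi-\eta|$, which forces $0<|\eta|<2$. For $\theta=\eta/|\eta|$ we obtain
\[
g(\theta)>t/2,\qquad|\xi-\theta|\le2|\xi-\eta|/|\eta|<2g(\theta)/\eps.
\]
So the caps $U(\theta,2g(\theta)/\eps)$ with $g(\theta)>t/2$ cover $\{G>t\}\cap\s^{d-1}$. By Vitali's lemma there is a disjoint subfamily, with centres $\theta_i$, whose fivefold dilations still cover this set. The smaller caps $U(\theta_i,g(\theta_i)/2)$ are disjoint, and $g>t/4$ on them because $g$ is $1$-Lipschitz. Therefore
\[
\mu(\{G>t\})\le\sum_i\mu\big(U(\theta_i,10g(\theta_i)/\eps)\big)\le K\sum_i\nu\big(U(\theta_i,g(\theta_i)/2)\big)\le K\nu(\{g>t/4\}).
\]
Integration against $2t\,dt$ gives $\gamma\le16K\int g^2d\nu$. Since $\eps^{-2}\log\Theta>3$, this proves \eqref{e_goal}.
\end{proof}

\section{On uniformly convex domains}

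\begin{defi}
A bounded convex domain $\O$ is $R$-convex if $\O\subset B_R(x-R\nu)$ for every $x\in\partial\O$ and every outer unit normal $\nu$ at $x$.
\end{defi}

Equivalently, $R\E-h_\O$ is convex, where $h_\O$ is the support function. For a $C^2$ boundary this means that all principal curvatures are at least $1/R$; see \cite[Section 3.2]{Sc}. Finite intersections of balls of radius $R$ are nonsmooth examples.

We need a curvature bound for the level sets of $u$ and $w$. Maximum principle estimates of this kind go back to \cite{ML}; see also \cite{CMY,MSY}. The bound below depends only on $d$ and $R$, and so it survives approximation. Its proof refines the computation behind the constant rank theorem \cite{CF,KL}.

\begin{lema}\label{l_curv}
Let $\O$ be $R$-convex and of class $C^\infty$, and let $\phi\in\{u,w\}$. For $0<t<\max\phi$, all principal curvatures of $\{\phi=t\}$ are at least $1/(32d^2R)$.
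\end{lema}

\begin{proof}
If $\phi=u$, set $v=-\lambda^{-1/2}\log u$, $f=\lambda^{-1/2}$ and $s=0$. If $\phi=w$, set $v=-\sqrt{2w}$, $f=-v$ and $s=1$. In both cases $D^2v>0$ by \eqref{e_conc}, and $S=\Delta v$ satisfies
\begin{equation}\label{e_v}
fS=1+|\nabla v|^2,\qquad\nabla f=-s\nabla v,\qquad0<f\le R.
\end{equation}
The last bound follows from \eqref{e_grad} and from comparison with a ball of radius $R$ containing $\O$. Define the smooth function
\[
\Psi(\xi)=\frac1{2d}+\int_0^{|\xi|}\arctan p\,dp.
\]
Then $\nabla\Psi(\xi)=k\xi$ with $k=k(\xi)\in(0,1]$, and
\begin{equation}\label{e_psi}
D^2\Psi\ge\frac{I}{1+|\xi|^2},\qquad\Psi-\xi\cdot\nabla\Psi\le\frac1{2d},\qquad\frac{|\xi|}{2d}\le\Psi\le2\sqrt{1+|\xi|^2}.
\end{equation}
Put $\Phi=\Psi(\nabla v)$, and let $\tau\ge0$ be the largest number such that $N=D^2v-\tau\Phi I\ge0$ in $\O$. We claim that $\tau\ge1/(16dR)$. This gives $D^2v\ge|\nabla v|I/(32d^2R)$, which proves the lemma.

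Suppose that $\tau<1/(16dR)$. Near $\partial\O$ we have
\[
\frac{D^2v}{|\nabla v|}=-\frac{D^2\phi}{|\nabla\phi|}+\frac{|\nabla\phi|}{(1+s)\phi}\,n\otimes n.
\]
The first term is continuous up to $\partial\O$, where its restriction to $n^\perp$ is $\mathrm{II}$, and the coefficient of $n\otimes n$ tends to $+\infty$. Also $\Phi/|\nabla v|\to\pi/2$. Hence the least eigenvalue of $D^2v/\Phi$ has lower limit at least $2/(\pi R)$ at $\partial\O$. Its infimum $\tau$ is therefore attained at some $x_0\in\O$, and in particular $\tau>0$.

Choose coordinates with $N(x_0)e_1=0$ and put $m=v_{11}(x_0)=\tau\Phi(x_0)$. All derivatives below are evaluated at $x_0$, where $\nabla N_{11}=0$. For every $\beta\in\R$, the function $\langle NV,V\rangle$ with $V=e_1+\beta(x-x_0)$ has a minimum at $x_0$. We take its Laplacian. Since $\sum_j\partial_jN_{1j}=S_1-\tau kmv_1$ and $\tr N\le S$, we get
\begin{equation}\label{e_min}
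0\le\Delta N_{11}+4\beta(S_1-\tau kmv_1)+2\beta^2S.
\end{equation}
Differentiating \eqref{e_v} gives $f\nabla S=sS\nabla v+2D^2v\,\nabla v$. Hence $fS_1=(sS+2m)v_1$ and, by \eqref{e_psi},
\[
\begin{split}
f\Delta v_{11}&=2sv_1S_1+sSm+2m^2+2\nabla v\cdot\nabla v_{11},\\
f\Delta\Phi&=f\tr\big(D^2\Psi\,(D^2v)^2\big)+f\nabla\Psi\cdot\nabla S\ge\frac Sd+sS\,\nabla v\cdot\nabla\Psi+2\nabla v\cdot\nabla\Phi.
\end{split}
\]
Using $\nabla N_{11}=0$, $m=\tau\Phi$ and the second inequality in \eqref{e_psi}, we deduce
\[
f\Delta N_{11}\le2sv_1S_1+2m^2-\frac{\tau S}{2d}.
\]
We insert this in \eqref{e_min} with $\beta=-sv_1/f$. Since $\tau kf\le1$, we obtain
\[
0\le2m^2-\frac{\tau S}{2d}+4smv_1^2\Big(\tau k-\frac1f\Big)\le2m^2-\frac{\tau S}{2d}.
\]
But $m^2\le4\tau^2(1+|\nabla v|^2)=4\tau^2fS$. So $\tau\ge1/(16df)\ge1/(16dR)$, a contradiction.
\end{proof}

\begin{teor}\label{t_main}
There is $C_d$ with the following property. Let $\O\subset\R^d$ be an $R$-convex domain with inradius $r$, and let $Q=C_d(R/r)^{3d}$. Then
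\[
m_q(\O)=\lambda T^q\quad\text{for }q\ge Q,\qquad M_q(\O)=\lambda T^q\quad\text{for }0<q\le1/Q,
\]
and in both cases the Euclidean norm is the only optimizer in $\s(\HH)$.
\end{teor}

\begin{proof}
Put $\varrho=R/r\ge1$ and let $\phi\in\{u,w\}$, $M=\max\phi$. Suppose first that $\O$ is smooth. By Lemma \ref{l_curv}, the Gauss map of each level surface is a diffeomorphism onto $\s^{d-1}$ with Jacobian at least $(32d^2R)^{1-d}$. For a symmetric Borel set $A$, the coarea formula and \eqref{e_grad} give
\[
\mu_\phi(A)\int_\O|\nabla\phi|^2\,dx=\int_0^M\int_{\{\phi=t,\ n\in A\}}|\nabla\phi|\,d\mathcal H^{d-1}\,dt\le C_d\frac{M^2}{r}R^{d-1}\sigma(A).
\]
By \eqref{e_grad} again, $\phi\ge M/2$ on a ball of radius $c_dr$, so $\int|\nabla\phi|^2\ge\lambda\int\phi^2\ge c_dM^2r^{d-2}$. Hence
\begin{equation}\label{e_dens}
\mu_\phi\le C_d\varrho^{d-1}\sigma.
\end{equation}
For a general $\O$, average $h_\O$ over rotations close to the identity with a smooth weight, and add a small multiple of $\E$. This produces smooth $2R$-convex domains converging to $\O$, and \eqref{e_dens} passes to the limit.

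The midpoint of a diameter is at distance at most $(R^2-D^2/4)^{1/2}\le R-D^2/(8R)$ from the centre of any ball of radius $R$ containing $\O$. Since $\overline\O$ is the intersection of the closures of these balls, $D^2\le8Rr$. Next, the function whose graph is the cone of height $1$ over $\O$, with vertex above an incentre, has integral $|\O|/(d+1)$ and slope at most $1/r$. Thus $T\ge|\O|r^2/(d+1)^2$. With \eqref{e_ac} and \eqref{e_grad} we find
\[
\Theta\le C_d\varrho,\qquad\eps^{-2}=2+\frac{2\lambda}{\lambda_2-\lambda}\le C_d\varrho.
\]
By \eqref{e_dens} and Lemma \ref{l_abp}, both $K_\Lambda(\mu_u,\mu_w)$ and $K_\Lambda(\mu_w,\mu_u)$ are at most $C_d\Lambda^{d-1}\varrho^{2d}$. Theorem \ref{t_crit} now gives
\[
\max\{q^*,1/q_*\}\le C_d(1+\log\varrho)\,\varrho^{(5d+1)/2}.
\]
Since $(5d+1)/2<3d$, this is less than $Q$ for a suitable constant in the definition of $Q$.
\end{proof}

\section{The two-dimensional case}

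In this section $\O\subset\R^2$ is a bounded convex domain which is either of class $C^\infty$ or a polygon. For $\phi\in\{u,w\}$, a point of $\partial\O$ other than a vertex is called {\it $\phi$-critical} if the curvature of $\partial\O$ and the tangential derivative of $|\nabla\phi|$ both vanish there. We set
\[
Z_\phi=\{\pm\nu(x):x\text{ is $\phi$-critical}\}\subset\s^1,
\]
where $\nu$ is the outer normal.

\begin{lema}\label{l_plane}
The set $Z_\phi$ is finite, and $\mu_\phi$ has a density bounded above and below by positive multiples of
\[
1+\sum_{\zeta\in Z_\phi}\log\frac4{|\theta-\zeta|}.
\]
\end{lema}

\begin{proof}
Up to normalization and symmetrization, $\mu_\phi$ is the image of $|\nabla\phi|^2dx$ under $n$. We examine the contribution of a small neighbourhood of each point of $\overline\O$. The result then follows from compactness and Lemma \ref{l_abp}.

{\it Regular points.} By \eqref{e_conc}, $\nabla\phi$ vanishes in $\O$ only at the maximum point and is a diffeomorphism near it, so that the contribution there has bounded density. At every other point which is neither a vertex nor $\phi$-critical, $n$ is a submersion by \eqref{e_second}; at the boundary we extend $\phi$ smoothly. Again the contribution has bounded density.

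{\it Critical points.} Take coordinates $(x,y)$ centred at such a point, in which $\O$ is locally $\{y>\varphi(x)\}$ with $\varphi'(0)=0$. Since $\varphi''\ge0=\varphi''(0)$, we have $\varphi=O(x^4)$. Write $\phi=(y-\varphi(x))A$ with $A$ smooth, $A(0)>0$ and $A_x(0)=0$. The angle of $n$ with the vertical is
\begin{equation}\label{e_angle}
\arctan\frac{\phi_x}{\phi_y}=\frac{y\,\big(A_{xx}(0)x+A_{xy}(0)y\big)}{A(0)}+O(|x|^3+|y|^3).
\end{equation}
We claim that $A_{xx}(0)=\phi_{xxy}(0)$ is negative. For $\phi=u$ this follows from \eqref{e_ac}, because $(\log u)_{xx}(0,y)\to A_{xx}(0)/A(0)$ as $y\to0^+$. For $\phi=w$ we use the function of Makar-Limanov \cite{ML},
\[
P=8w^2\det D^2\sqrt w=2w\det D^2w+2w_{xy}w_xw_y-w_{xx}w_y^2-w_{yy}w_x^2.
\]
It is positive in $\O$ and superharmonic: in complex notation, $\Delta P=-32w|w_{zzz}|^2$. At the origin $w=w_x=w_{xx}=w_{xy}=0$, so $P(0)=0$. Hopf's lemma gives $0<P_y(0)=-w_{xxy}(0)w_y^2(0)$, as claimed.

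Thus \eqref{e_angle} has a nondegenerate saddle at the origin, and $\phi$-critical points are isolated. By the Morse lemma the angle equals $XY$ in suitable local coordinates. The image of the area measure of a small square under $t=XY$ has density at most $C\log(1/|t|)$. One branch of $\{XY=0\}$ is transversal to $\partial\O$, so we may assume that $\O$ contains a sector $\{|X|<cY,\ Y<c\}$. For small $|t|$ the image of the area measure of this sector has density
\[
\int_{\sqrt{|t|/c}}^c\frac{dY}{Y}\ge\frac14\log\frac1{|t|}.
\]
Since $|\nabla\phi|$ and the Jacobian are locally bounded above and away from zero, we obtain the stated logarithmic term.

{\it Vertices.} Suppose that $\O$ coincides near $0$ with $\{0<\arg z<\omega\}$, $\omega<\pi$, and let $\ell_1,\ell_2$ be the distances to the lines containing the two sides. We expand $u$ and the harmonic function $w-w_0$ in series of $\sin(j\pi\arg z/\omega)$, where
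\[
w_0=\frac{\ell_1\ell_2}{2\cos\omega}\quad\text{if }\omega\ne\frac\pi2,\qquad w_0=-\frac1\pi\operatorname{Im}(z^2\log z)-\frac{y^2}2\quad\text{if }\omega=\frac\pi2.
\]
The first coefficient is positive for $u$, and for $w-w_0$ when $\omega>\pi/2$, since these functions are positive. It follows that, as $\rho\to0$, suitable multiples of $\phi(\rho\,\cdot)$ converge in $C^2$ on the closed sector $\{1/2\le|z|\le2,\ 0\le\arg z\le\omega\}$. The limit is $\ell_1\ell_2$ if $\phi=w$ and $\omega\le\pi/2$, and $\operatorname{Im}z^{\pi/\omega}$ otherwise. In both cases the gradient of the limit does not vanish, and it turns with nonzero speed along the unit arc. So, on all small arcs $\{|z|=\rho\}$, the derivative of the angle of $n$ with respect to $\arg z$ is uniformly bounded above and away from zero in modulus. A neighbourhood of the vertex therefore contains no $\phi$-critical point, and contributes a bounded density.
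\end{proof}

\begin{teor}\label{t_plane}
Let $\O\subset\R^2$ be a bounded convex domain of class $C^\infty$, or a convex polygon.
\begin{itemize}
\item[(i)] If $Z_u\subset Z_w$, then $\E$ is the only minimizer of $F_{q,\O}$ in $\s(\HH)$ for all large $q$. Otherwise it is not a local minimizer for any $q>0$.
\item[(ii)] If $Z_w\subset Z_u$, then $\E$ is the only maximizer of $F_{q,\O}$ in $\s(\HH)$ for all small $q$. Otherwise it is not a local maximizer for any $q>0$.
\end{itemize}
For a convex polygon both inclusions hold.
\end{teor}

\begin{proof}
For $\rho\le2$, the integral of $\log(4/|\cdot-\zeta|)$ over $U(\theta,\rho)$ is comparable to $\rho\log(4/\max\{\rho,|\theta-\zeta|\})$. By Lemma \ref{l_plane}, $\mu_u$ and $\mu_w$ are therefore doubling measures. If $Z_u\subset Z_w$, then $\mu_u\le C\mu_w$, so $K_\Lambda(\mu_u,\mu_w)<\infty$ and Theorem \ref{t_crit} applies. Otherwise the ratio of the densities tends to infinity at a point of $Z_u\setminus Z_w$, and Proposition \ref{p_nec} applies. This proves (i), and (ii) is symmetric.

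In a polygon, the expansions above show that $|\nabla\phi|\to0$ at the vertices. Hence $|\nabla\phi|$ has an interior maximum on each side, and both $Z_u$ and $Z_w$ consist of all the unit vectors normal to a side.
\end{proof}

\section{On domains where the Euclidean norm is never optimal}

We return to any dimension $d\ge2$. The next lemma detects a logarithmic concentration like that of Lemma \ref{l_plane}, using bands instead of caps.

\begin{lema}\label{l_band}
Let $\O$ be a bounded convex domain of class $C^\infty$, let $\{\phi,\psi\}=\{u,w\}$ and $e\in\s^{d-1}$. Assume that:
\begin{itemize}
\item[(i)] $\partial\O$ contains a flat open $(d-1)$-dimensional ball, parallel to $e$, in which $\partial_e|\nabla\phi|$ takes both signs along some segment parallel to $e$;
\item[(ii)] at every point of $\partial\O$ where $e$ is tangent, $\mathrm{II}(e,e)>0$ or $\partial_e|\nabla\psi|\ne0$.
\end{itemize}
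Then there is no constant $C$ such that $\mu_\phi\le C\mu_\psi$.
\end{lema}

\begin{proof}
Let $A_\rho=\{\theta\in\s^{d-1}:|\theta\cdot e|<\rho\}$. By (ii) and \eqref{e_second}, the gradient of $\partial_e\psi$ is nonzero at all zeros of $\partial_e\psi$ in $\overline\O$. Hence the set $\{|\partial_e\psi|<\rho\max|\nabla\psi|\}$ has volume $O(\rho)$, and $\mu_\psi(A_\rho)=O(\rho)$.

Take coordinates $(x,y)\in\R^{d-1}\times\R$ in which the ball in (i) is $B\times\{0\}$ and $\O\subset\{y>0\}$. Let $\alpha(x)=\phi_y(x,0)>0$, so that $\partial_e\phi(x,\rho t)/\rho\to t\,\partial_e\alpha(x)$ as $\rho\to0$. The substitution $y=\rho t$ and Fatou's lemma give
\[
\liminf_{\rho\to0}\frac1\rho\int_{\{|\partial_e\phi|<\rho|\nabla\phi|\}}|\nabla\phi|^2\,dx\,dy\ge\int_B\frac{\alpha^3}{|\partial_e\alpha|}\,dx.
\]
The smooth function $\partial_e\alpha$ has a zero on every parallel segment close to the one in (i), so the last integral is infinite. Thus $\mu_\phi(A_\rho)/\rho\to\infty$.
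\end{proof}

To apply the lemma we look for a face on which $|\nabla u|$ and $|\nabla w|$ are maximal at different points.

\begin{lema}\label{l_face}
Every bounded convex domain is a Hausdorff limit of domains $\O'$ which, in suitable coordinates $(x,y)\in\R^{d-1}\times\R$, have the following properties.
\begin{itemize}
\item[(i)] $\O'=\O\cap\{y>0\}$, where $\O$ is a $C^\infty$ convex domain with positive curvatures. For some $c>0$, the set $\partial\O\cap\{y<c\}$ is the graph of a smooth function $\varphi_0$, and $\Gamma=\{\varphi_0<0\}$ is nonempty.
\item[(ii)] The inner normal derivatives $\alpha_u,\alpha_w$ on $\Gamma\times\{0\}$ of the eigenfunction and the torsion function of $\O'$ are log-concave on $\Gamma$. They have unique maximum points $p_u,p_w\in\Gamma$, and $p_u\ne p_w$.
\end{itemize}
\end{lema}

\begin{proof}
It is enough to approximate a smooth convex domain $\O$ with positive curvatures.

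{\it Step 1: we may assume that $|\nabla u|/|\nabla w|$ is not constant on $\partial\O$.} For a deformation with normal velocity $V$, Hadamard's formulas \cite[Chapter 5]{HP} read $\lambda'=-\int_{\partial\O}|\nabla u|^2V$ and $T'=\int_{\partial\O}|\nabla w|^2V$. If $|\nabla u|^2=c|\nabla w|^2$ on $\partial\O$, then $\lambda'=-cT'$ for every $V$, and dilations show that $2\lambda=c(d+2)T$. So $\O$ is a critical shape for $J=\lambda T^{2/(d+2)}$.

The function $s\mapsto J(\operatorname{diag}(s,1,\dots,1)\O)$ is analytic on $(0,\infty)$, by perturbation theory for the operator $-s^{-2}\partial_1^2-\sum_{i\ge2}\partial_i^2$ on $\O$. It tends to infinity as $s\to0$, since $\lambda\ge cs^{-2}$ and $T\ge cs^3$. Its critical points are therefore isolated, and an arbitrarily small stretching of $\O$ has the required property.

We can now choose the origin on $\partial\O$ and coordinates such that $\O\subset\{y>0\}$ and
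\[
b_u\ne b_w,\qquad\text{where }b_\phi=\nabla_x\phi_y(0)/\phi_y(0).
\]
Near the origin, $\partial\O$ is a graph $y=Q(x)+O(|x|^3)$, with $Q$ a positive definite quadratic form. We show that $\O_t=\O\cap\{y>t^2\}$, translated vertically, has the stated properties for small $t>0$. Only (ii) needs a proof. Let $\lambda_t,u_t,w_t$ be the first eigenvalue, eigenfunction and torsion function of $\O_t$.

{\it Step 2: for a suitable normalization of $u_t$,}
\begin{equation}\label{e_t2}
\|\phi-\phi_t\|_{L^\infty(\O_t)}=O(t^2)\qquad\text{for }\phi\in\{u,w\}.
\end{equation}
For $w$ this is the maximum principle, since $0\le w\le Ct^2$ on $\partial\O_t$. For $u$, observe that $\O_t$ contains a homothetic copy of $\O$ with ratio $1-Ct^2$, so $\lambda_t-\lambda=O(t^2)$. Let $k_t$ be harmonic in $\O_t$ with the boundary values of $u$. Then $0\le k_t\le Ct^2$ and $u-k_t>0$ in $\O_t$. Take for $u_t$ the $L^2$ projection of $u-k_t$ on the first eigenspace of $\O_t$. The remainder $z=u-k_t-u_t\in H^1_0(\O_t)$ satisfies
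\[
(-\Delta-\lambda_t)z=(\lambda-\lambda_t)u+\lambda_tk_t=O(t^2)\qquad\text{in }L^\infty.
\]
Since $\lambda_2(\O_t)-\lambda_t\ge\lambda_2(\O)-\lambda_t$ is bounded away from zero, $\|z\|_{L^2}=O(t^2)$. The global bound \cite[Theorem 8.15]{GT}, whose constant depends on the domain only through its volume, gives $\|z\|_{L^\infty}=O(t^2)$. This proves \eqref{e_t2}.

{\it Step 3: blow-up.} Set $V_t(X,Y)=t^{-2}(\phi-\phi_t)(tX,t^2+tY)$. These functions are uniformly bounded, and are defined on convex domains converging locally to $\{Y>0\}$. They are harmonic if $\phi=w$, while for $\phi=u$
\[
\Delta V_t+t^2\lambda_tV_t=(\lambda_t-\lambda)\,u(tX,t^2+tY).
\]
Their boundary values are $t^{-2}\phi(tX,t^2)$ on the face and zero elsewhere. These are equi-Lipschitz and converge to $\phi_y(0)\chi(X)$, where $\chi=(1-Q)_+$. By convexity, the usual barriers give a common modulus of continuity up to the boundary on bounded sets. Hence $V_t$ converges to the unique bounded harmonic function in $\{Y>0\}$ with boundary values $\phi_y(0)\chi$. By the Schauder estimates, the convergence is in $C^2$ up to compact subsets of $\{Q<1\}\times\{0\}$. We obtain
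\begin{equation}\label{e_exp}
\frac{\partial_y\phi_t(tX,t^2)}{\phi_y(0)}=1+t\big(b_\phi\cdot X+W(X)\big)+o(t)\qquad\text{in }C^1_{\rm loc}(\{Q<1\}),
\end{equation}
where the function
\[
W(X)=(-\Delta)^{1/2}\chi(X)=c_d\ \mathrm{p.v.}\!\int_{\R^{d-1}}\frac{\chi(X)-\chi(X')}{|X-X'|^d}\,dX'
\]
is the same for $u$ and $w$. Writing $\chi=(1-Q)+(Q-1)_+$, we have on $\{Q<1\}$
\[
W(X)=O(1)-c_d\int_{\{|X-X'|<1\}}\frac{(Q(X')-1)_+}{|X-X'|^d}\,dX'.
\]
The last integral diverges when $Q(X)=1$. By Fatou's lemma, $W(X)\to-\infty$ as $Q(X)\to1^-$.

{\it Step 4: conclusion.} Choose $K=\{Q\le1-\eta\}$, with $\eta>0$ small, so that both functions $b_\phi\cdot X+W$ are larger at $0$ than anywhere on $\partial K$. By \eqref{e_exp}, for small $t$ the function $\alpha_\phi=\partial_y\phi_t(\cdot,t^2)$ is larger at $0$ than on $t\,\partial K$. So it has a local maximum $p_\phi$ inside $tK$. The function $\alpha_\phi$ is log-concave, as the limit of $\phi_t(\cdot,t^2+y)/y$, and analytic, by reflection across the face. Thus $p_\phi$ is a global maximum point. It is the only one, since otherwise $\alpha_\phi$ would be constant on a chord through $p_\phi$, and this chord meets $t\,\partial K$.

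If $p_u=p_w=tX_t$ along a sequence $t\to0$, then \eqref{e_exp} gives $b_u+\nabla W(X_t)\to0$ and $b_w+\nabla W(X_t)\to0$. This contradicts $b_u\ne b_w$.
\end{proof}

Let $\mathcal K^d$ be the space of bounded convex domains of $\R^d$, with the Hausdorff distance between closures. It is a Baire space.

\begin{teor}\label{t_generic}
Let $d\ge2$, and let $\mathcal N$ be the set of $\O\in\mathcal K^d$ such that, for every $q>0$, the Euclidean norm is neither a local minimizer nor a local maximizer of $F_{q,\O}$ in $\s(\HH)$. Then $\mathcal N$ contains a dense $G_\delta$ subset of $\mathcal K^d$. Moreover, the $C^\infty$ domains in $\mathcal N$ are dense in $\mathcal K^d$.
\end{teor}

\begin{proof}
Let $\mathcal G$ be the set of $\O\in\mathcal K^d$ for which neither $\mu_u\le j\mu_w$ nor $\mu_w\le j\mu_u$ holds for any integer $j$. Each of these inequalities defines a closed set, by weak continuity of the measures, so $\mathcal G$ is a $G_\delta$. By Proposition \ref{p_nec}, $\mathcal G\subset\mathcal N$. It remains to approximate a domain $\O'$ as in Lemma \ref{l_face} by smooth elements of $\mathcal G$.

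Let $e=(p_w-p_u)/|p_w-p_u|$. By log-concavity, $\partial_e\alpha_w(p_u)>0$ and $\partial_e\alpha_u(p_w)<0$. Choose closed balls $B_u,B_w\subset\Gamma$, centred at $p_u,p_w$ and of radius $\rho<|p_w-p_u|/2$, such that
\begin{equation}\label{e_sign}
\partial_e\alpha_w>0\quad\text{on }B_u,\qquad\partial_e\alpha_u<0\quad\text{on }B_w.
\end{equation}
On the other hand, $\partial_e\alpha_\phi$ changes sign at $p_\phi$ along the line in direction $e$, for $\phi\in\{u,w\}$.

We now bend the face, keeping it flat only over the two balls. Let $\max_t(a,b)=\frac12(a+b+|a-b|_t)$, where $|\cdot|_t$ is smooth, even, convex and equal to $|\cdot|$ outside $(-t,t)$. The Hessian of $\max_t(f_1,f_2)$ is at least a convex combination of those of $f_1$ and $f_2$. Let $\eta$ be a smooth radial convex function on $\R^{d-1}$, which vanishes for $|x|\le\rho$ and has positive definite Hessian for $|x|>\rho$. Put $\ell(x)=e\cdot\big(x-\frac{p_u+p_w}2\big)$ and
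\[
\varphi=\max\nolimits_\gamma\big(-\ell+\gamma\,\eta(\cdot-p_u),\ \ell+\gamma\,\eta(\cdot-p_w)\big).
\]
For a small fixed $\gamma>0$, we have $\varphi=-\ell$ on $B_u$, $\varphi=\ell$ on $B_w$, and $D^2\varphi>0$ elsewhere.

For small $t>0$, let $\O^t$ be obtained from $\O$ by replacing the graph of $\varphi_0$ with that of $\max_t(\varphi_0,t\varphi)$. This function equals $\varphi_0$ outside a small neighbourhood of $\overline\Gamma$, and equals $t\varphi$ in a fixed neighbourhood of $B_u\cup B_w$. Hence $\O^t$ is a $C^\infty$ convex domain and $\O^t\to\O'$. Its curvatures are positive except on two flat pieces $\Gamma_u,\Gamma_w$, the graphs of $-t\ell$ over $B_u$ and of $t\ell$ over $B_w$.

The eigenfunction and the torsion function of $\O^t$ converge in $H^1$ to those of $\O'$. After the change of variable $y\mapsto y-t\varphi(x)$, boundary elliptic estimates give convergence in $C^2$ up to the boundary near $B_u\cup B_w$. So, for small $t$, the sign changes of $\partial_e\alpha_\phi$ and the inequalities \eqref{e_sign} are inherited by the derivatives of $|\nabla u|$ and $|\nabla w|$ in the direction $(e,-t)$ on $\Gamma_u$, and in the direction $(e,t)$ on $\Gamma_w$.

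The vector $(e,-t)$ is tangent to $\Gamma_u$ and not to $\Gamma_w$. Thus Lemma \ref{l_band} applies to $\O^t$ in this direction, with $(\phi,\psi)=(u,w)$. It also applies in the direction $(e,t)$, with $(\phi,\psi)=(w,u)$. Therefore $\O^t\in\mathcal G$.
\end{proof}

\begin{rem}
For $\O\in\mathcal N$, the optimal norms of Theorem \ref{t_rate} converge to $\E$ without ever being equal to it. Moreover, $R$ cannot be replaced by the diameter in Theorem \ref{t_main}. Indeed, if uniformly convex domains converge to an element of $\mathcal G$, then $q^*\to\infty$ and $q_*\to0$, by Proposition \ref{p_nec} and the weak continuity of $\mu_u$ and $\mu_w$.
\end{rem}

Table \ref{tab} summarizes the results.

\begin{table}[h!]
\begin{tabular}{|l|c|c|}
\hline
$\O$&minimizers, $q$ large&maximizers, $q$ small\\
\hline
bounded&within $O(q^{-2/(d-1)})$ of $\E$&within $O(q^{2/(d-1)})$ of $\E$\\
\hline
$R$-convex&only $\E$&only $\E$\\
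\hline
convex polygon&only $\E$&only $\E$\\
\hline
smooth, convex, $d=2$&$\E$ if and only if $Z_u\subset Z_w$&$\E$ if and only if $Z_w\subset Z_u$\\
\hline
generic convex&never $\E$&never $\E$\\
\hline
\end{tabular}
\medskip
\caption{Optimizers of $F_{q,\O}$ in $\s(\HH)$}\label{tab}
\end{table}

\section{Final remarks and questions}

\begin{itemize}
\item The two sides of Theorem \ref{t_crit} involve $K_1$ and $K_\Lambda$. They are finite together whenever one of the two measures is doubling, as in Theorems \ref{t_main} and \ref{t_plane}. We do not know whether $\mu_u\le C\mu_w$ implies $q^*(\O)<\infty$ on every bounded domain.

\item We do not claim that the exponents in Theorems \ref{t_rate} and \ref{t_main} are optimal, and we have not determined the thresholds for the ball. In that case $\mu_u=\mu_w$, so our results give $0<q_*\le1\le q^*<\infty$. In view of \cite[Theorem 4.10]{BH}, one may ask whether $q_*=1$.

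\item The argument for polygons uses the planar structure of the corners and of the critical points of $n$. Whether $q^*<\infty$ and $q_*>0$ for every convex polytope in dimension $d\ge3$ remains open.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AC} B. Andrews, J. Clutterbuck: {\it Proof of the fundamental gap conjecture.} J. Amer. Math. Soc. {\bf 24} (2011), 899--916.

\bibitem{BBP} M. van den Berg, G. Buttazzo, A. Pratelli: {\it On relations between principal eigenvalue and torsional rigidity.} Commun. Contemp. Math. {\bf 23} (2021), 2050093.

\bibitem{BL} H.J. Brascamp, E.H. Lieb: {\it On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.} J. Funct. Anal. {\bf 22} (1976), 366--389.

\bibitem{BH} G. Buttazzo, R. Fernandes Horta: {\it On the relations between fundamental frequency and torsional rigidity in the case of anisotropic energies.} arXiv:2603.09851.

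\bibitem{CF} L.A. Caffarelli, A. Friedman: {\it Convexity of solutions of semilinear elliptic equations.} Duke Math. J. {\bf 52} (1985), 431--456.

\bibitem{CMY} S.-Y.A. Chang, X.-N. Ma, P. Yang: {\it Principal curvature estimates for the convex level sets of semilinear elliptic equations.} Discrete Contin. Dyn. Syst. {\bf 28} (2010), 1151--1164.

\bibitem{HM1} R. Fernandes Horta, M. Montenegro: {\it Sharp isoanisotropic estimates for fundamental frequencies of membranes and connections with shapes.} arXiv:2406.18683.

\bibitem{HM2} R. Fernandes Horta, M. Montenegro: {\it On spectral optimization for $p$-Laplace type operators.} arXiv:2405.01457.

\bibitem{GT} D. Gilbarg, N.S. Trudinger: {\it Elliptic Partial Differential Equations of Second Order.} Second edition, Springer (1983).

\bibitem{HHM} J. Haddad, R. Fernandes Horta, M. Montenegro: {\it Sharp estimates for fundamental frequencies of elliptic operators generated by asymmetric seminorms in low dimensions.} arXiv:2501.12939.

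\bibitem{HP} A. Henrot, M. Pierre: {\it Shape Variation and Optimization.} EMS Tracts in Mathematics {\bf 28} (2018).

\bibitem{Ke} A.U. Kennington: {\it Power concavity and boundary value problems.} Indiana Univ. Math. J. {\bf 34} (1985), 687--704.

\bibitem{KL} N.J. Korevaar, J.L. Lewis: {\it Convex solutions of certain elliptic equations have constant rank Hessians.} Arch. Rational Mech. Anal. {\bf 97} (1987), 19--32.

\bibitem{MSY} X.-N. Ma, S. Shi, Y. Ye: {\it The convexity estimates for the solutions of two elliptic equations.} Comm. Partial Differential Equations {\bf 37} (2012), 2116--2137.

\bibitem{ML} L.G. Makar-Limanov: {\it Solution of Dirichlet's problem for the equation $\Delta u=-1$ in a convex region.} Math. Notes {\bf 9} (1971), 52--53.

\bibitem{Sc} R. Schneider: {\it Convex Bodies: The Brunn--Minkowski Theory.} Second edition, Cambridge University Press (2014).

\bibitem{Sp} R. Sperb: {\it Maximum Principles and Their Applications.} Academic Press (1981).

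\end{thebibliography}

\end{document}
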